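# The Price of Feasible Queries in Constrained Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many linear minimization oracle (LMO) calls are needed in high dimension to find a $(\delta,\epsilon)$-Goldstein Frank–Wolfe stationary point of a Lipschitz function that may be evaluated only within distance $\rho$ of the feasible set. For unit Lipschitz constant and diameter, the answer is $\Theta(\epsilon^{-2}/\max\{\rho,\delta\epsilon^3\})$. The lower bound assumes that $\rho\le\min\{\delta,\epsilon\}$ and that $\log(1/(\delta\epsilon))$ is at most a small multiple of $\min\{\epsilon^{-1},\delta^{-1/3}\}$. It holds for all randomized algorithms, even with exact gradients and a number of objective queries subexponential in the dimension. In this range, algorithms that query only feasible points need order $\delta^{-1}\epsilon^{-5}$ LMO calls or order $\delta^{-1}\epsilon^{-3}$ projections. These bounds match those of Buzaglo & Kornowski (2026), up to a logarithm for projections. We also give a stochastic zeroth-order algorithm that attains the rest of the LMO curve with $\mathcal O(d\delta^{-1}\epsilon^{-3})$ function values.

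## 1. Introduction

We study the problem

$$\min_{x\in\Omega}F(x):=\mathbb E_\xi[f(x;\xi)],\tag{1}$$

where $\Omega\subseteq\mathbb R^d$ is compact and convex, and the components are Lipschitz but need not be smooth or convex. Liu et al. (2024) introduced two criteria for this problem that can be met in finite time: the Goldstein Frank–Wolfe stationary point (GFWSP) and the generalized Goldstein stationary point (GGSP). In their experiments, the cost of accessing $\Omega$ decides which method is fastest.

The number of objective queries is now well understood, but the number of accesses to $\Omega$ is not. Liu et al. (2024) use $\mathcal O(\sqrt d\,\delta^{-1}\epsilon^{-2})$ LMO calls. Buzaglo & Kornowski (2026) remove the dimension but use $\mathcal O(\delta^{-1}\epsilon^{-5})$ calls. They leave open whether their LMO and projection counts are optimal, and how these counts trade off against objective queries (their Remark 6.3).

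We show that the answer depends on *where* the objective may be queried. The function oracle of Liu et al. (2024) is defined on $\Omega$, whereas their gradient estimator evaluates points up to distance $\delta$ outside it. This does not affect their analysis, since their objective is defined on $\mathbb R^d$. It matters when an evaluation requires running a system with a valid input. We therefore treat the permitted distance $\rho$ as a parameter.

Take the Lipschitz constant, diameter and initial gap to be one. Our lower bounds hold in high dimension under Condition 4.1, which requires $\rho\le\min\{\delta,\epsilon\}$ and covers all sufficiently small, polynomially related $\delta$ and $\epsilon$.

- **Feasible queries.** Every randomized algorithm with $\rho=0$ needs order $\delta^{-1}\epsilon^{-5}$ LMO calls, or order $\delta^{-1}\epsilon^{-3}$ projections. No number of objective queries that is subexponential in $d$ reduces these counts.
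- **Nearly feasible queries.** Radius $\rho$ requires order $\epsilon^{-2}/\max\{\rho,\delta\epsilon^3\}$ LMO calls.
- **A matching algorithm.** For every $0<\rho\le\delta$, we find a GFWSP with $\mathcal O(\rho^{-1}\epsilon^{-2})$ LMO calls and $\mathcal O(d\delta^{-1}\epsilon^{-3})$ function values.

For example, when $\delta=\epsilon$ the LMO complexity falls from $\epsilon^{-6}$ to $\epsilon^{-3}$ as $\rho$ grows from $\epsilon^4$ to $\epsilon$.

*Table 1. Cost of finding a $(\delta,\epsilon)$-GFWSP. FQO denotes function query oracle calls. The last row assumes Condition 4.1 and high dimension.*

| METHODS | RADIUS | FQO | LMO | REFERENCE |
|---|---|---|---|---|
| MB-ZOSFW | $\delta$ | $d^{3/2}\delta^{-1}\epsilon^{-4}$ | $d^{1/2}\delta^{-1}\epsilon^{-2}$ | Liu et al. (2024) |
| VR-ZOSFW | $\delta$ | $d^{3/2}\delta^{-1}\epsilon^{-3}$ | $d\delta^{-1}\epsilon^{-2}$ | Liu et al. (2024) |
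| Online conversion | any $\rho>0$ | $d\delta^{-1}\epsilon^{-3}$ | $\delta^{-1}\epsilon^{-5}$ | Buzaglo & Kornowski (2026) |
| Algorithm 1 | $0<\rho\le\delta$ | $d\delta^{-1}\epsilon^{-3}$ | $\rho^{-1}\epsilon^{-2}$ | Theorem 5.1 |
| Lower bound | $0\le\rho\le\min\{\delta,\epsilon\}$ | $e^{o(d)}$ allowed | $\epsilon^{-2}/\max\{\rho,\delta\epsilon^3\}$ | Theorem 4.2 |

**Paper Organization** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the lower bounds and explains the construction. Section 5 gives the algorithm, and Section 6 lists what remains open. The main proofs are in the appendices.

## 2. Related Works

We separate results on objective queries from results on access to the feasible set.

### 2.1. Query Complexity of Nonconvex Nonsmooth Optimization

Zhang et al. (2020) gave the first dimension-free rate for Goldstein stationarity. Cutkosky et al. (2023) obtained the optimal stochastic rate $\delta^{-1}\epsilon^{-3}$ by a reduction to online learning. Lin et al. (2022) analyzed zeroth-order methods, and Kornowski & Shamir (2024) made the dependence on $d$ linear. Buzaglo & Kornowski (2026) and Li et al. (2026) extended these rates to constrained and composite problems.

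Kornowski (2026) proved that zero-respecting algorithms need order $\delta^{-1}\epsilon^{-3}$ queries even with exact gradients. His construction chains blocks of shifted medians, and our blocks use a variant of that device. Such bounds do not count LMO calls when objective queries are free.

### 2.2. Complexity of Access to the Feasible Set

**Upper Bounds** Online Frank–Wolfe (Hazan & Kale, 2012) minimizes a nonsmooth convex function with $\mathcal O(\epsilon^{-4})$ LMO calls and feasible queries. Thekumparampil et al. (2020) reach $\mathcal O(\epsilon^{-2})$ by querying outside $\Omega$ and coupling a feasible iterate to an infeasible one through a quadratic penalty. Our algorithm borrows this coupling.

**Lower Bounds** The classical convex bounds rest on sparsity over a simplex (Jaggi, 2013; Lan, 2013). Weibel et al. (2026) and Sinha (2026) prove regret lower bounds of order $T^{3/4}$ for learners with an LMO. Like Weibel et al., we use a chain of atoms with private coordinates, and small balls that mask random queries. Their adversary changes the loss over time. We need a single fixed objective, and must exclude stationarity at every feasible point the algorithm can construct.

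## 3. Preliminaries

This section states the assumptions, the stationarity criteria and the smoothing facts that we use. Norms are Euclidean unless indicated, $\mathbb B(x,\delta)$ is a closed ball, and $\Pi_S$ is the projection onto $S$.

### 3.1. Problem Assumptions

**Assumption 3.1.** The set $\Omega$ is compact and convex with diameter at most $B$. Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz on $\mathbb R^d$, with $\mathbb E[L(\xi)^2]\le G^2$. A point $x_0\in\Omega$ with $F(x_0)-\min_\Omega F\le\Delta$ is given.

One may always take $\Delta=GB$. Throughout, $0\le\rho\le\delta<B$ and

$$\kappa:=\frac{GB}{\epsilon}\ge2,\qquad \bar\rho:=\max\{\rho,\ \delta\kappa^{-3}\}.$$

The FQO returns $f(x;\xi)$, and one sample $\xi$ may be evaluated at two points. Given $q\ne0$, the LMO returns an extreme point of $\Omega$ minimizing $\langle q,\cdot\rangle$. The projection oracle returns $\Pi_\Omega(x)$. The inputs of these two set oracles are unrestricted.

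### 3.2. Approximate Stationarity

Let $\partial F$ be the Clarke subdifferential. The Goldstein subdifferential is the compact convex set $\partial_\delta F(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial F(y)$.

**Definition 3.2** (Liu et al., 2024). A point $x\in\Omega$ is a $(\delta,\epsilon)$-GFWSP if

$$\operatorname{gap}_\delta(x):=\min_{g\in\partial_\delta F(x)}\max_{u\in\Omega}\langle g,x-u\rangle\le\epsilon .$$

It is a $(\gamma,\delta,\epsilon)$-GGSP if $\|x-\Pi_\Omega(x-\gamma g)\|\le\gamma\epsilon$ for some $g\in\partial_\delta F(x)$.

**Definition 3.3.** A run of an algorithm is *$\rho$-successful* if all its objective queries lie within distance $\rho$ of $\Omega$ and its output is a $(\delta,\epsilon)$-GFWSP.

A query that is too far away counts as a failure. The objective oracle therefore cannot serve as a free membership test.

### 3.3. Randomized Smoothing

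Let $F_\mu(x)=\mathbb E[F(x+\mu u)]$ with $u$ uniform on the unit ball.

**Lemma 3.4** (Lin et al., 2022). *The function $F_\mu$ is continuously differentiable and $G$-Lipschitz, $|F_\mu-F|\le G\mu$, and $\nabla F_\mu(x)\in\partial_\mu F(x)$. For $w$ uniform on the unit sphere, the vector*
$$\frac d{2\mu}\big(f(x+\mu w;\xi)-f(x-\mu w;\xi)\big)w$$
*has mean $\nabla F_\mu(x)$ and second moment at most $16\sqrt{2\pi}\,dG^2$.*

Let $\hat g_\mu(x)$ be the average of $d$ independent copies of this vector. It costs $2d$ FQO calls and satisfies $\mathbb E\|\hat g_\mu(x)\|^2\le(7G)^2$.

## 4. Lower Bounds for Nearly Feasible Algorithms

We first state the bounds and then describe the instance behind them.

### 4.1. Main Results

Below, $C$ is a sufficiently large absolute constant.

**Condition 4.1.** The parameters satisfy

1. $\log_2(\kappa B/\delta)\le C^{-1}\min\{\kappa,(B/\delta)^{1/3}\}$;
2. $0\le\rho\le\min\{\delta,\epsilon/G\}$;
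3. $C(\delta\epsilon/B+G\rho)\le\Delta\le GB$.

**Theorem 4.2.** *Assume Condition 4.1, and let $Q\ge1$ and $d\ge(\kappa B/\delta)^C\log(2Q)$. Consider a randomized algorithm that makes at most $Q$ exact queries of $(F,\nabla F)$ and accesses $\Omega$ through at most*

$$\frac1C\cdot\frac{\Delta GB^2}{\bar\rho\,\epsilon^2}=\frac1C\min\left\{\frac{\Delta GB^2}{\rho\,\epsilon^2},\ \frac{\Delta G^4B^5}{\delta\,\epsilon^5}\right\}$$

*LMO calls. There is an instance in $\mathbb R^d$ satisfying Assumption 3.1, with a deterministic and continuously differentiable objective, on which the algorithm is $\rho$-successful with probability at most $1/10$. This holds however the LMO breaks ties between extreme points.*

The same instances are hard for projection-based methods.

**Theorem 4.3.** *Theorem 4.2 also holds for algorithms that instead access $\Omega$ through at most $\Delta/(CG\bar\rho)$ projections. For $\rho\le\delta\kappa^{-3}$, this number equals $\Delta G^2B^3/(C\delta\epsilon^3)$.*

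**Corollary 4.4.** *Let $0<\gamma\le B/G$. Suppose that Condition 4.1 and the bound on $d$ in Theorem 4.2 hold with $\rho=0$ and with $2B\epsilon$ in place of $\epsilon$. An algorithm that finds a $(\gamma,\delta,\epsilon)$-GGSP with probability $2/3$, using at most $Q$ objective queries, all feasible, needs order $\Delta G^2/(\delta\epsilon^3)$ projections.*

Buzaglo & Kornowski (2026, Theorem 4.1) attain this last bound up to a logarithmic factor, using feasible gradient queries.

### 4.2. Structure of the Hard Instance

Take $G=B=\Delta=1$ and $\rho=0$. The bound $\delta^{-1}\epsilon^{-5}$ is a product of three factors, supplied by the first three ingredients below.

**Stages.** A stage is a simplex with about $\epsilon^{-2}$ vertices. The objective rewards only mass spread over a constant fraction of them. Each vertex carries a hidden *tag* that the objective ignores. A feasible point cannot use a vertex without its tag, and each LMO call reveals one tag of the current stage. A stage therefore costs about $\epsilon^{-2}$ calls.

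**Blocks.** A block combines about $\epsilon^{-2}$ stages through a shifted order statistic. Its stages become visible one at a time, and completing all of them lowers the objective by only about $\delta\epsilon$.

**Gates.** A binary tree of minima and maxima joins about $1/(\delta\epsilon)$ blocks in sequence. It keeps both the Lipschitz constant and the diameter bounded.

**A selector.** When $\delta\gg\epsilon$, an algorithm could create a spurious stationary point by filling the current simplex, which leaves no room for a Frank–Wolfe direction. We keep many copies of the blocks and switch to copies that still have room. Brouwer's theorem prevents such a switch from working everywhere, so we place its failure at the end of a long hidden path. This follows the spirit of Lin & Sternfeld (1985) and Hirsch et al. (1989).

Finally, a random rotation hides the coordinates, as in Woodworth & Srebro (2016) and Carmon et al. (2020).

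## 5. Zeroth-Order Stochastic Methods

We now give algorithms that match Theorem 4.2.

### 5.1. A Tethered Frank–Wolfe Method

Algorithm 1 keeps a feasible point $x$ and a probe $y$ within distance $\rho/4$ of it. Frank–Wolfe steps move $x$ toward the probe. An online learner chooses the velocity of the probe, as in Cutkosky et al. (2023). Each epoch has an anchor $z_k$, as in Buzaglo & Kornowski (2026).

Two features allow an arbitrary radius. Pulling the probe back toward $x$ never increases our potential. Also, the LMO and the learner run on separate clocks, so a smaller radius needs no additional function values.

Set $R=\mu=\rho/4$, $\lambda=R/G$, $D=\delta/4$, $\alpha=D/B$ and $K=\lceil12B(\Delta+G\rho)/(\delta\epsilon)\rceil$. Let $T$ and $N$ be the smallest powers of two with $T\ge(45\kappa)^2$ and $N\ge18\kappa\delta/\rho$, and let $J=\max\{T,N\}$.

**Algorithm 1** Tethered Zeroth-Order Frank–Wolfe

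1. Set $x=y=x_0$.
2. For $k=1,\dots,K$, set $z_k=x$ and $v=0$, and for $j=0,\dots,J-1$ do:
   - Set $y_j=y$ and $g_j=(x-y)/\lambda$.
   - If $J/N$ divides $j$, set $u=\mathrm{LMO}(g_j)$, or $u=z_k$ if $g_j=0$.
   - Set $x\leftarrow x+\alpha(u-z_k)/J$, and then $y\leftarrow\Pi_{\mathbb B(x,R)}(y+v/J)$.
   - If $J/T$ divides $j+1$, let $I$ be the last $J/T$ indices. Draw $i\in I$ and $s\in[0,1]$ uniformly, and set
$$\ell=\hat g_\mu\Big(y_i+\frac{sv}J\Big)-\frac1{|I|}\sum_{i'\in I}g_{i'},\qquad v\leftarrow\Pi_{\mathbb B(0,D)}\Big(v-\frac{D\,\ell}{8G\sqrt T}\Big).$$
3. Return $\hat x$, drawn uniformly from $z_1,\dots,z_K$.

**Theorem 5.1.** *Under Assumption 3.1 and for $0<\rho\le\delta$, Algorithm 1 queries the objective only within distance $\rho$ of $\Omega$, and $\mathbb E[\operatorname{gap}_\delta(\hat x)]\le\epsilon$. If $\Delta\ge\delta\epsilon/B+G\rho$, it uses*

$$\mathcal O\Big(\frac{\Delta GB^2}{\rho\,\epsilon^2}\Big)\ \text{LMO calls}\qquad\text{and}\qquad\mathcal O\Big(\frac{d\,\Delta G^2B^3}{\delta\,\epsilon^3}\Big)\ \text{FQO calls}.$$

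### 5.2. The Optimal LMO Complexity

For the smallest radii we use a known result.

**Proposition 5.2** (Buzaglo & Kornowski, 2026, Theorem 5.1). *Let $F$ be differentiable, with an unbiased gradient estimator on $\Omega$ of second moment at most $G^2$, and let $\Delta\ge\delta\epsilon/B$. There is an algorithm with $\mathbb E[\operatorname{gap}_\delta(\hat x)]\le\epsilon$ that uses $\mathcal O(\Delta G^2B^3/(\delta\epsilon^3))$ gradient estimates, all at points of $\Omega$, and $\mathcal O(\Delta G^4B^5/(\delta\epsilon^5))$ LMO calls.*

Our hard objectives are differentiable, so Theorem 4.2 shows that this LMO count is optimal for $\rho=0$ under Condition 4.1.

**Corollary 5.3.** *Under Assumption 3.1 and Condition 4.1 with $\rho>0$, some zeroth-order algorithm is $\rho$-successful with probability $2/3$ using $\mathcal O(\Delta GB^2/(\bar\rho\epsilon^2))$ LMO calls and $\mathcal O(d\Delta G^2B^3/(\delta\epsilon^3))$ FQO calls. No algorithm with $e^{o(d)}$ objective queries has a dimension-free LMO bound of smaller order.*

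*Proof.* If $\rho\ge\delta\kappa^{-3}$, use Theorem 5.1 with accuracy $\epsilon/3$. Otherwise apply Proposition 5.2 to $F_\rho$, with estimator $\hat g_\rho$, radius $\delta/2$, initial gap $3\Delta$ and accuracy $\epsilon/3$. Lemma 3.4 gives $\partial_{\delta/2}F_\rho\subseteq\partial_\delta F$. In both cases Markov's inequality gives the success probability. The last claim is Theorem 4.2. ∎

## 6. Conclusion

Under Condition 4.1, the dimension-free LMO complexity of Goldstein Frank–Wolfe stationarity is $\Theta(\Delta GB^2/(\bar\rho\epsilon^2))$. It is attained together with the best known number of function values. It can be lowered by querying farther from the feasible set, but not by making polynomially many more queries.

Our lower bounds do not cover $\rho>\epsilon/G$, or the limit $\epsilon\to0$ with $\delta$ fixed. We have also matched the projection bound only for feasible queries. These cases are left for future work.

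## References

Buzaglo, G. and Kornowski, G. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. *arXiv:2610.13787*, 2026.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *Proc. ICML*, 2023.

Hazan, E. and Kale, S. Projection-free online learning. In *Proc. ICML*, 2012.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

Jaggi, M. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *Proc. ICML*, 2013.

Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. *arXiv:2609.17780*, 2026.

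Kornowski, G. and Shamir, O. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *Journal of Machine Learning Research*, 25, 2024.

Lan, G. The complexity of large-scale convex programming under a linear optimization oracle. *arXiv:1309.5550*, 2013.

Li, M., Tsuchiya, T., and Yamanishi, K. Composite online-to-nonconvex conversion with optimal oracle complexity. *arXiv:2610.12328*, 2026.

Lin, P. K. and Sternfeld, Y. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*, 93:633–639, 1985.

Lin, T., Zheng, Z., and Jordan, M. I. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In *Proc. NeurIPS*, 2022.

Liu, Z., Chen, C., Luo, L., and Low, B. K. H. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. In *Proc. ICML*, 2024.

Sinha, M. Lower bounds for linear-oracle online learning. *arXiv:2609.38375*, 2026.

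Thekumparampil, K. K., Jain, P., Netrapalli, P., and Oh, S. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. In *Proc. NeurIPS*, 2020.

Weibel, J., Gaillard, P., Koolen, W. M., and Taylor, A. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. *arXiv:2610.37845*, 2026.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. In *Proc. NeurIPS*, 2016.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. In *Proc. ICML*, 2020.

---

Appendix A builds the components of the hard objective. Appendix B proves the lower bounds, and Appendix C analyzes Algorithm 1. The auxiliary symbols of Appendices A and B are independent of those of Algorithm 1.

## A. Supporting Lemmas

Fix $\delta>0$, $\rho\in[0,\delta]$, an integer $J\ge1$ and a positive multiple $m$ of $300$. Put

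$$\eta=m^{-1/2},\quad m'=\frac m{300},\quad n=2^J,\quad \bar\delta=3\delta,\quad h=\eta\bar\delta,$$
$$r=\max\{16\rho,\eta^2h\},\quad s=\lceil h/r\rceil,\quad H=(s+1)r .$$

Then $s\le m$, $r\le16\delta$ and $h\le H\le h+2r$.

### A.1. Stages and Blocks

A *stage* is a vector $y\in\mathbb R^m$, with value

$$z(y)=\eta\min_{|I|=m-m'}\ \sum_{j\in I}y_j .$$

The function $z$ is 1-Lipschitz, and it is nonnegative on the nonnegative orthant. A *block* is a tuple $y=(y_1,\dots,y_{s+m})$ of stages. Its value $\beta(y)$ is the $s$-th largest of the numbers

$$z(y_1)+r,\ \dots,\ z(y_s)+sr,\qquad z(y_{s+1}),\ \dots,\ z(y_{s+m}).$$

The function $\beta$ is also 1-Lipschitz.

**Lemma A.1.** *Let $y$ be a block at distance $e$ from the nonnegative orthant.*

*(a) If $e\le\bar\delta$, then $\beta(y)\ge-h$.*

*(b) If $e\le r/8$, then $\beta(y)\ge7r/8$. If in addition $k\le s$ and $z(y_l)\le r/4$ for all $l\ge k$, then*
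$$\beta(y)=\min_{l\le k}\{z(y_l)+lr\}\le H-3r/4 .$$

*Proof.* (a) Suppose $\beta(y)<0$. At least $m$ stages satisfy $z(y_l)\le\beta(y)$, and each of them is at distance at least $|\beta(y)|$ from the orthant. Hence $m\beta(y)^2\le\bar\delta^2$.

(b) Every $z(y_l)$ is at least $-r/8$, so the first $s$ numbers are at least $7r/8$. Under the extra hypothesis the last $m$ numbers are at most $r/4$, so $\beta(y)$ is the minimum of the first $s$. The $k$-th number is at most $kr+r/4$, while those with $k<l\le s$ are at least $kr+7r/8$. ∎

### A.2. The Gate Tree

Set $T_0=H$, and for $1\le j\le J$ define

$$L_j=T_{j-1}+j^2\bar\delta,\qquad \sigma_j=\eta+\frac{T_{j-1}}{L_j},\qquad E_j=\sigma_j(L_j+2\bar\delta)+h,$$
$$T_j=T_{j-1}+E_j,\qquad \bar u_j=\frac{T_j+2\eta}{\sigma_j}+\bar\delta .$$

Take a complete binary tree with leaves $1,\dots,n$ in order. For $i<n$, attach a real variable $a_i$, called a *gate*, to the lowest common ancestor of leaves $i$ and $i+1$. Each internal node receives exactly one gate, and the root receives $a_{n/2}$. Set $a_n\equiv0$. The *exit* of a node is $a_i$, where $i$ is its last leaf. Thus the exit of a left child is the gate of its parent.

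Leaf $i$ carries a block $y^i$ and has value $\min\{\beta(y^i),H+\eta a_i\}$. A node of height $j$, with gate $a$ and children of values $P^{\rm L}$ and $P^{\rm R}$, has value

$$\min\big\{E_j+P^{\rm R},\ \max\{P^{\rm L},\sigma_ja\}\big\}.\tag{2}$$

All node values are 2-Lipschitz functions, because $\sigma_j\le2$.

**Lemma A.2.** *Consider a node of height $j$. In (b) and (c) it is internal, with gate $a$.*

*(a) Its value is at least the smallest value of its leaves, and at most $T_j+\eta a_{\rm exit}$.*

*(b) If $a\ge L_j$, its value is $\min\{E_j+P^{\rm R},\sigma_ja\}$.*

*(c) If $a\le L_j+2\bar\delta$ and $P^{\rm R}\ge-h$, its value is $\max\{P^{\rm L},\sigma_ja\}$.*

*Proof.* Part (a) follows from (2) by induction, since a right child has the same exit as its parent. In particular $P^{\rm L}\le T_{j-1}+\eta a$. If $a\ge L_j$, this bound is at most $\sigma_ja$, which gives (b). In case (c), both $P^{\rm L}$ and $\sigma_ja$ are at most $\sigma_j(L_j+2\bar\delta)=E_j-h$. ∎

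**Lemma A.3.** *If $\eta J\le1$, then $T_J\le e^{12}nH$. If also $T_J$ and $J^3\bar\delta$ are at most $1/20$, then $\sum_j\bar u_j\le27$.*

*Proof.* We have $E_j=T_{j-1}+\eta L_j+2\sigma_j\bar\delta+h$. Hence $T_j\ge2T_{j-1}$ and $h\le2^{1-j}T_{j-1}$. Using $\sigma_j\bar\delta\le h+T_{j-1}/j^2$, we get

$$T_j\le2T_{j-1}\Big(1+\frac\eta2+\frac1{j^2}+\frac{j^2+3}{2^j}\Big)\le9T_{j-1}.$$

The product of the brackets over $j\le J$ is at most $\exp(1/2+\pi^2/6+9)\le e^{12}$.

Next, $1/\sigma_j\le L_j/T_{j-1}$ gives $\bar u_j\le10L_j+2\eta+j^22^{2-j}$. Since $\sum_jL_j\le T_J+J^3\bar\delta$, the sum of the $\bar u_j$ is at most $1+2+24$. ∎

### A.3. The Selector

Let $N\ge3$, $\nu=10^{-4}$, $\Lambda=12/\nu$ and $\Sigma=\{w\in\mathbb R^N:w\ge0,\ \sum_pw_p\le1\}$.

**Lemma A.4.** *There is a map $\theta$ from $\mathbb R^N$ to the probability vectors on $[N]$ with the following properties.*

*(a) $\|\theta(b)-\theta(b')\|_1\le\Lambda\|b-b'\|$.*

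*(b) $\theta(b)$ depends only on $(b-\nu\mathbf 1)_+$. If $p_0\ge0$ and $b_p\le\nu$ for all $p>p_0$, then $\theta_p(b)=0$ for all $p>p_0+3$.*

*(c) Let $b^*\in\Sigma$ satisfy $b^*_{N-1}+b^*_N\le1/2$. There is a set $S$, with $|S|\le3$ and $\sum_{p\in S}b^*_p\le0.98$, that contains the support of $\theta(b)$ whenever $\|b-b^*\|\le\nu$.*

*Proof.* **Step 1: a labeling of $\Sigma$.** Let $M(w)=\max_{p<N}(w_p+w_{p+1})$. If $M(w)<3/4$, give $w$ the label 1. Otherwise let

$$\phi(w)=\frac{\sum_pp\,(w_p-1/3)_+}{\sum_p(w_p-1/3)_+},$$

whose denominator is at least $1/12$. Give $w$ the label $\lfloor\phi(w)+24M(w)-21\rfloor$, clipped to $[1,N]$.

Call $w'\in\Sigma$ *near* $w$ if $\|w'-w\|_\infty\le3\nu$. In that case $|M(w')-M(w)|\le6\nu$. Let $S(w)$ be the set of labels of points near $w$. We claim that $|S(w)|\le3$, and that $\sum_{p\in S(w)}w_p\le0.98$ whenever $w_{N-1}+w_N\le1/2$.

If $M(w)<3/4-6\nu$, then $S(w)=\{1\}$ and $w_1\le M(w)$, so the claim holds. Otherwise let the pair $\{p,p+1\}$ attain $M(w)$. All other coordinates of a near point are at most $1/4+9\nu<1/3$. So on the near points with $M\ge3/4$, the function $\phi$ takes values in $[p,p+1]$ and is 12-Lipschitz in $\ell_\infty$. On these points $\phi+24M$ varies by at most $360\nu<1$, and their labels lie in a pair of consecutive integers. This proves $|S(w)|\le3$. For the mass bound there are three cases.

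- If $M(w)\le3/4+6\nu$, all near labels are at most $\max\{1,p-2\}$. Either $S(w)=\{1\}$, with mass at most $M(w)$, or $S(w)$ misses $\{p,p+1\}$, with mass at most $1-M(w)$.
- If $3/4+6\nu<M(w)\le0.98$, all near points have $M\ge3/4$. Then $S(w)$ lies in a consecutive pair, so its mass is at most $M(w)$.
- If $M(w)>0.98$, then $p\le N-2$ and all near labels are at least $p+2$. The mass is at most $0.02$.

**Step 2: a partition of unity.** Put $\hat b=\Pi_\Sigma((b-\nu\mathbf 1)_+)$. Let $\Sigma_p$ be the set of points with label $p$, and define

$$\omega_p(b)=\big(\nu-\operatorname{dist}_\infty(\hat b,\Sigma_p)\big)_+,\qquad\theta=\omega/\|\omega\|_1,$$

with $\omega_p=0$ if $\Sigma_p$ is empty. Each $\omega_p$ is 1-Lipschitz, at most three are nonzero at any point, and $\|\omega\|_1\ge\nu$. This gives (a).

In (b), we have $\hat b_p=0$ for $p>p_0$. Points within $\ell_\infty$-distance $\nu$ of $\hat b$ therefore have $\phi\le p_0$ wherever $\phi$ is defined, so their labels are at most $p_0+3$.

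In (c), the point $(b^*-\nu\mathbf 1)_+$ lies in $\Sigma$, so $\|\hat b-b^*\|_\infty\le2\nu$. We may take $S=S(b^*)$. ∎

## B. Proofs of the Lower Bounds

Let $c_0=10^{-10}$. Until Section B.4 we work in normalized units and assume

$$\eta J\le1,\qquad J^3\bar\delta\le c_0,\qquad T_J\le c_0,\qquad r\le c_0\eta .\tag{3}$$

### B.1. The Hard Instance

Let $N_0=nsm'/2$ and $N=3N_0+5$. A point $X=(a,b,y,y')$ consists of:

- *gates* $a\in\mathbb R^{n-1}$;
- *positions* $b\in\mathbb R^N$;
- a block $y^{p,i}$ for each *copy* $p\in[N]$ and leaf $i\in[n]$;
- *tags* $y'$, of the same shape as $y$.

Let $D$ be the total number of coordinates, and put $\tau=r/(32D)$. For a set $K$ of coordinates, $X_K$ denotes $X$ with all other coordinates set to zero.

**The objective.** Let $P_p(X)$ be the maximum of $-1$ and the root value of the tree with gates $a$ and blocks $y^{p,1},\dots,y^{p,n}$. Define

$$P(X)=\sum_p\theta_p(b)P_p(X),\qquad\tilde P(X)=\mathbb E[P(X+\tau w)],$$

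with $w$ uniform on the unit ball of $\mathbb R^D$. Since $-1\le P_p\le T_J\le1$, both functions are $G_0$-Lipschitz with $G_0=\Lambda+2$. The function $\tilde P$ is continuously differentiable. Lemmas A.1(b) and A.2(a) give $\tilde P(0)\ge0$.

**The vertices.** For $i\le n/2$, form a gate vector $a^{(i)}$ as follows. For each $j$, give the value $\bar u_j$ to the gate of the height-$j$ ancestor of leaf $i$. Then add 1 to gate $i$. All other gates are zero. Let $V_1$ consist of all vectors obtained from some $a^{(i)}$ by setting a subset of its coordinates to zero.

Let $V_2$ consist of the following vectors $(b,y,y')$:

- the zero vector, and $(e_p,0,0)$ for $p\in[N]$;
- the vectors $v_{p,i,k,j}$ for $p\in[N]$, $i\in[n]$, $k\in[s+m]$ and $j\in[m]$. Here $b=e_p$ and $y'=y$. In block $(p,i)$, stages $1,\dots,k-1$ equal $\mathbf 1/m$ and stage $k$ equals $e_j$. The rest of $y$ is zero.

Put $V=V_1\times V_2$. By Lemma A.3, every $v\in V$ satisfies $\|v\|^2\le28^2+7\le30^2$. Every point of $\operatorname{conv}V$ is nonnegative and has $b\in\Sigma$ and $y'=y$. Moreover, each of its stages in copy $p$ has coordinate sum at most $b_p$.

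**The instance.** Put $\varrho(v)=\tau(D-|\operatorname{supp}v|)$, which lies in $[\tau,r/32]$. For $U\in\mathbb R^{d\times D}$ with orthonormal columns, define

$$\Omega=\operatorname{conv}\bigcup_{v\in V}\mathbb B(Uv,\varrho(v)),\qquad F(x)=-\tilde P(U^\top x),\qquad x_0=0 .$$

The diameter is at most $B_0=62$, and the initial gap is at most $T_J$. Each $x\in\Omega$ is within $r/32$ of $UX^*$ for some $X^*\in\operatorname{conv}V$.

### B.2. Absence of Early Stationary Points

**Lemma B.1.** *Let $x\in\Omega$ and $X^*\in\operatorname{conv}V$ satisfy $\|x-UX^*\|\le r/32$. If $a^*_{n/2}\le L_J$ and $b^*_{N-1}+b^*_N\le1/2$, then $\operatorname{gap}_\delta(x)>\eta/1000$.*

*Proof.* Let $O$ be the open ball of radius $\bar\delta$ around $X^*$. On $O$, all node values are at least $-h$, by Lemmas A.1(a) and A.2(a). In particular, the clipping at $-1$ is inactive.

**Step 1: only one leaf matters.** Descend from the root, turning left at a node of height $j$ exactly when its gate satisfies $a^*\le L_j+\bar\delta$. The first turn is left, so we reach a leaf $i\le n/2$.

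The exit of each node on this path is either $a_n=0$ or the gate of a node at which we turned left. On $O$, all these exits are therefore at most $L_J+2\bar\delta\le4c_0$.

By Lemma A.2(b,c), on $O$ each $P_p$ is formed by minima, maxima and additions of constants from two kinds of terms. These are the value of leaf $i$ in copy $p$, and the terms $\sigma_ja$ of its ancestors. The expression is the same for all $p$. The leaf value lies in $[-h,H+4c_0\eta]$, so (3) gives

$$|P_p-P_{p'}|\le H+h+4c_0\eta\le8c_0\eta\quad\text{on }O.\tag{4}$$

**Step 2: a feasible direction.** Take $S$ from Lemma A.4(c), and set $\lambda_p=b^*_p+1/150$ for $p\in S$. These weights sum to at most one, so

$$u=\Big(a^{(i)},\ \sum_{p\in S}\frac{\lambda_p}m\sum_{j=1}^mv_{p,i,s+m,j}\Big)\in\operatorname{conv}V .$$

Let $W=u-X^*$. Say that a function $\psi$ *has rate $c$* if $\psi(X+tW)\ge\psi(X)+ct$ whenever $t\ge0$ and both points lie in $O$. Minima, maxima and order statistics of functions of rate $c$ again have rate $c$. We check each term of $P_p$ for $p\in S$.

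- In $u$, every stage of block $(p,i)$ equals $\lambda_p\mathbf 1/m$. Each linear function in the definition of $z$ therefore has rate $\eta(\frac{299}{300}\lambda_p-b^*_p)\ge\eta/300$. Hence $\beta(y^{p,i})$ has rate $\eta/300$.
- The term $H+\eta a_i$ has rate $\eta(1-4c_0)$.
- Consider the ancestor of height $j$. If its gate satisfies $a^*\le(T_j+\eta)/\sigma_j+\bar\delta$, then $\sigma_ja$ has rate $\sigma_j(\bar u_j-a^*)\ge\eta$. Otherwise we turned right there, and $\sigma_ja>T_j+\eta\ge E_j+P^{\rm R}$ on $O$. In that case the term drops out of the expression.

Thus $P_p$ has rate $\eta/300$ for every $p\in S$.

**Step 3: the selector and the conclusion.** Let $X$ and $X'=X+tW$ lie in $O$, with positions $b$ and $b'$. Then

$$P(X')-P(X)=\sum_{p\in S}\theta_p(b)\big(P_p(X')-P_p(X)\big)+\sum_{p\in S}\big(\theta_p(b')-\theta_p(b)\big)P_p(X').$$

The coefficients in the second sum add up to zero and have $\ell_1$-norm at most $2\Lambda t$. By (4), $P$ has rate $\eta/300-16\Lambda c_0\eta\ge\eta/600$.

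For $x'\in\mathbb B(x,\delta)$, the $\tau$-ball around $U^\top x'$ lies within distance $2\delta$ of $X^*$. Hence $\langle\nabla F(x'),UW\rangle\le-\eta/600$, and the same bound holds for every $g\in\partial_\delta F(x)$. Since $Uu\in\Omega$, the lemma follows from

$$\langle g,x-Uu\rangle\ge\frac\eta{600}-\frac{G_0r}{32}>\frac\eta{1000}.\qquad∎$$

### B.3. Information Revealed by the Oracles

Let $\ell=m'$ in the LMO model and $\ell=1$ in the projection model. *Time $t$* is the period during which exactly $t$ set-oracle answers have been received. We consider $0\le t<\ell ns/2$.

Order the stage indices $(i,k)\in[n]\times[s+m]$ lexicographically. The *frontier* $(I,k)$ at time $t$ is the $(\lfloor t/\ell\rfloor+1)$-th index among those whose second entry is at most $s$. Thus $I\le n/2$. Let $A_t$ be the following set of coordinates:

- the gates $1,\dots,I-1$;
- the positions $1,\dots,3t+3$;
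- in copies $p\le3t+3$, all $y$ and $y'$ coordinates of the stages up to and including the frontier.

Let $A_t^-$ be $A_t$ without its last three positions and without the tags of the frontier.

In the LMO model, a *script* is a sequence $v_1,\dots,v_{N_0-1}$ in $V$ with $\operatorname{supp}v_{t+1}\subseteq A_t$. Its *known set* at time $t$ is

$$K_t=A_t^-\cup\operatorname{supp}v_1\cup\dots\cup\operatorname{supp}v_t .$$

In the projection model there is a single, empty script, and $K_t=A_t^-$. In that model $A_t\subseteq K_{t+1}$, because the frontier advances after every call.

In both models $K_t$ increases with $t$, lies in $A_t$, and contains no position beyond $3t$. It also contains fewer than $m'$ tags of the frontier. Indeed, only answers given since this stage became the frontier involve its tags, and each involves at most one.

**Lemma B.2.** *Let $\mathcal N_t$ be the set of points within distance $r/8$ of some $X^*\in\operatorname{conv}V$ with $\|X^*_{K_t^c}\|\le r/8$. On $\mathcal N_t$, the value $P(X)$ depends only on $X_{K_t}$.*

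*Proof.* The coordinates of $X$ outside $K_t$ have absolute value at most $r/4\le\nu$. By Lemma A.4(b), $\theta(b)$ depends only on known coordinates and is supported on copies $p\le3t+3$. Fix such a copy.

Consider a stage at or after the frontier. At least $m-m'$ of its tags are unknown. In $X^*$, the corresponding $y$ coordinates equal these tags, so their sum is at most $\sqrt m\,r/8$. The stage thus has $z\le r/8$ at $X^*$ and $z\le r/4$ at $X$.

By Lemma A.1(b), $\beta(y^{p,I})$ depends only on stages $1,\dots,k$, whose $y$ coordinates are known. It is also smaller than $H+\eta a_I$, so it equals the value of leaf $I$. The same lemma shows that all leaves, and hence all nodes, have value at least $r/2$.

We now move up from leaf $I$ and show that the value of each ancestor depends only on known coordinates. If $I$ lies in the right subtree of the ancestor, then its gate and all variables of its left subtree are known. If $I$ lies in the left subtree, its gate is unknown, so $|a|\le r/4$. Lemma A.2(c) and $\sigma_ja\le r/2\le P^{\rm L}$ then show that its value is $P^{\rm L}$. ∎

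**Lemma B.3.** *Let $\|q\|=1$ and $\|(U^\top q)_{A_t^c}\|\le\tau/100$. If $\mathbb B(Uv,\varrho(v))$ contains a minimizer of $\langle q,\cdot\rangle$ over $\Omega$, then $\operatorname{supp}v\subseteq A_t$.*

*Proof.* Write $\tilde q=(U^\top q)_{A_t}$, and suppose that $\operatorname{supp}v\not\subseteq A_t$. We find $v'\in V$ with strictly smaller support and $\langle\tilde q,v'\rangle\le\langle\tilde q,v\rangle$, by applying the first of these rules that fits.

- If $v$ has a nonzero gate outside $A_t$, set that gate to zero.
- If $v$ uses a position $p>3t+3$, replace its $V_2$ part by zero.
- If its $V_2$ part is $v_{p,i,k',j}$ with $i>I$, replace it by $(e_p,0,0)$.
- Otherwise its $V_2$ part is $v_{p,I,k',j}$ with $k'>k$. Its restriction to $A_t$ is the average of $v_{p,I,k,1},\dots,v_{p,I,k,m}$. Replace it by the one of these that minimizes $\langle\tilde q,\cdot\rangle$.

Then $\varrho(v')\ge\varrho(v)+\tau$ and $\langle q,Uv'\rangle\le\langle q,Uv\rangle+0.6\tau$. The minimum of $\langle q,\cdot\rangle$ over the ball of $v'$ is therefore strictly smaller than over the ball of $v$. ∎

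**Proposition B.4.** *Let $\zeta=\tau^2/4000$, and suppose that*

$$d\ge D+\frac{2D}{\zeta^2}\log\big(20DN_0(Q+1)|V|^{N_0}\big).\tag{5}$$

*Consider an algorithm with at most $Q$ objective queries and fewer than $\ell ns/2$ set-oracle calls. For some $U$, with probability at least $9/10$, it either queries the objective farther than $\rho$ from $\Omega$ or fails to output a $(\delta,\eta/1000)$-GFWSP.*

*Proof.* Draw $U$ uniformly, independently of the algorithm's random seed.

**Step 1: simulated runs.** For each script, run the algorithm against the following oracles at time $t$.

- Objective queries are answered using $F_t(x)=-\tilde P((U^\top x)_{K_t})$.
- An LMO query $q$ is answered by $Uv_{t+1}-\varrho(v_{t+1})q/\|q\|$.
- A projection query is answered by projecting onto $\Omega_t$, the convex hull of the balls $\mathbb B(Uv,\varrho(v))$ with $\operatorname{supp}v\subseteq A_t$.

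At time $t$, the simulated algorithm emits at most $Q+1$ vectors as queries or output. They are functions of the seed and of the columns of $U$ indexed by $K_t$. For a fixed script, the set $K_t$ is deterministic. Conditionally on the seed and these columns, every other column $U_c$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. For each emitted vector $q$, the spherical cap bound gives

$$\Pr\big(|\langle U_c,q\rangle|>\zeta\|q\|/\sqrt D\big)\le2\exp\big(-(d-D)\zeta^2/(2D)\big).$$

Take a union bound over scripts, times, emitted vectors and columns. By (5), with probability at least $9/10$, every vector $q$ emitted at any time $t$ of any simulated run satisfies

$$\|(U^\top q)_{K_t^c}\|\le\zeta\|q\|.\tag{6}$$

Fix a $U$ for which this event has probability at least $9/10$ over the seed, and fix a seed in the event. Assume that the true run makes no query farther than $\rho$ from $\Omega$. We show by induction that it coincides with a simulated run. Any initial part of a script can be completed with zeros, so (6) applies to the next vector that the true run emits.

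**Step 2: objective queries.** Let $x$ be queried at time $t$. Then $\|x\|\le31$, and $\|x-UX^*\|\le\rho+r/32\le3r/32$ for some $X^*\in\operatorname{conv}V$. By (6), $\|(U^\top x)_{K_t^c}\|\le\tau/2$, and therefore

$$\|X^*_{K_t^c}\|\le r/8 .\tag{7}$$

Let $\|x'-x\|\le\tau$ and $\|w\|\le1$. Both $U^\top x'+\tau w$ and $(U^\top x')_{K_t}+\tau w$ are within $3r/32+5\tau/2\le r/8$ of $X^*$, and they agree on $K_t$. Lemma B.2 gives $F=F_t$ in a neighborhood of $x$, so the true and simulated answers agree.

**Step 3: LMO queries.** An extreme point of $\Omega$ lies in one of the generating balls. The true answer to $q$ is thus $Uv-\varrho(v)q/\|q\|$ for some $v\in V$. By (6) and Lemma B.3, $\operatorname{supp}v\subseteq A_t$. We continue the script with $v_{t+1}=v$.

**Step 4: projection queries.** If the query $x$ lies in $\Omega_t$, both answers equal $x$. Otherwise let $x^+=\Pi_{\Omega_t}(x)$ and $q=(x^+-x)/\|x^+-x\|$.

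The point $x^+$ minimizes $\langle q,\cdot\rangle$ over $\Omega_t$. Hence $x^+=U\bar v-\bar\varrho q$, where $\bar v\in\operatorname{conv}V$ is supported in $A_t$ and $\bar\varrho\ge\tau$. It follows that $x=U\bar v-\lambda q$ for some $\lambda\ge\tau$. By (6),

$$\|(U^\top q)_{A_t^c}\|\le\frac{\zeta\|x\|}\lambda\le\zeta\Big(1+\frac{30}\tau\Big)\le\frac\tau{100}.$$

By Lemma B.3, $x^+$ also minimizes $\langle q,\cdot\rangle$ over $\Omega$. Thus $x^+=\Pi_\Omega(x)$.

**Step 5: the output.** If the output $x$ is not in $\Omega$, it is not a GFWSP. Otherwise choose $X^*\in\operatorname{conv}V$ with $\|x-UX^*\|\le r/32$. The argument of Step 2 gives (7). The root gate and the positions $N-1$ and $N$ lie outside $K_t$, so these coordinates of $X^*$ are at most $r/8$. Lemma B.1 now applies. ∎

### B.4. Proof of Theorems 4.2 and 4.3

Multiply lengths in the normalized instance by $B/B_0$ and function values by $GB/(G_0B_0)$. The result has diameter at most $B$ and a $G$-Lipschitz objective. The parameters of the theorems correspond to the normalized radii $B_0\delta/B$ and $B_0\rho/B$, and to the normalized accuracy $G_0B_0/\kappa$. We use these radii in Appendix A and choose $m$ and $J$ as follows.

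Let $m$ be the largest multiple of 300 not exceeding $(\kappa/C_1)^2$. Here $C_1$ is a large absolute constant, and $C$ is much larger than $C_1$. Condition 4.1(1) gives $\kappa\ge C$, so $C_1/\kappa\le\eta\le2C_1/\kappa$. For large $C_1$, the number $\eta/1000$ exceeds the normalized accuracy. Conditions 4.1(1) and 4.1(2) also give $r\le c_0\eta$. Moreover,

$$r=\Theta(\bar\rho/B),\qquad\frac{\delta}{\kappa B}\le H=\mathcal O\Big(\frac\delta{\kappa B}+\frac\rho B\Big).$$

Let $J$ be the largest integer with $e^{12}2^JH\le c_0\Delta/(GB)$. Condition 4.1(3) gives $1\le J\le\log_2(\kappa B/\delta)$. Condition 4.1(1) then gives $\eta J\le1$ and $J^3\bar\delta\le c_0$. By Lemma A.3, $T_J\le c_0\Delta/(GB)$. Hence (3) holds, and the rescaled initial gap is at most $\Delta$.

Since $H\le2sr$ and $J$ is maximal, there is an absolute constant $c>0$ such that

$$\frac{ns}2\ge\frac{nH}{4r}\ge c\,\frac{\Delta}{G\bar\rho},\qquad\frac{nsm'}2\ge c\,\frac{\Delta\kappa^2}{G\bar\rho}=c\,\frac{\Delta GB^2}{\bar\rho\,\epsilon^2}.$$

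Finally, $D$, $N_0$, $1/\zeta$ and $\log|V|$ are bounded by fixed powers of $\kappa B/\delta$. The assumed dimension therefore satisfies (5), and Proposition B.4 proves both theorems. ∎

### B.5. Proof of Corollary 4.4

Let $g\in\partial_\delta F(x)$ and $x^+=\Pi_\Omega(x-\gamma g)$, with $\|x-x^+\|\le\gamma\epsilon$. For $u\in\Omega$, the optimality of $x^+$ gives

$$\langle g,x^+-u\rangle\le\gamma^{-1}\langle x-x^+,x^+-u\rangle\le B\epsilon .$$

Hence $\langle g,x-u\rangle\le(\gamma G+B)\epsilon\le2B\epsilon$. Every $(\gamma,\delta,\epsilon)$-GGSP is thus a $(\delta,2B\epsilon)$-GFWSP, and Theorem 4.3 applies. ∎

## C. Convergence Analysis of the Tethered Method

We prove Theorem 5.1, using the notation of Section 5.1. Fix an epoch with anchor $z$. Let $\Gamma(g)=\max_{u\in\Omega}\langle g,z-u\rangle$, which is convex and $B$-Lipschitz.

**Location of the queries.** Within the epoch, $x$ is a convex combination of $z$ and LMO answers, with total weight at most $\alpha$ on the answers. Hence $x\in\Omega\cap\mathbb B(z,D)$. Every function evaluation is within $R+D/J+\mu\le3\rho/4$ of such a point. This proves the claim about the query radius. Together with Lemma 3.4, it also gives

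$$\nabla F_\mu(y_j+sv/J)\in\partial_\delta F(z)\qquad\text{for all }j\text{ and }s\in[0,1].\tag{8}$$

**One step.** Define the potential

$$\Phi(x,y)=F_\mu(y)+\frac{\|x-y\|^2}{2\lambda}.$$

Projecting $y$ onto $\mathbb B(x,R)$ from a distance $R'>R$ changes $\Phi$ by at most

$$(R'-R)\Big(G-\frac{R'+R}{2\lambda}\Big)\le0 .$$

Let $u_j$ be the value of $u$ used in step $j$. That step therefore changes $\Phi$ by at most

$$\frac1J\int_0^1\big\langle\nabla F_\mu(y_j+sv/J)-g_j,\ v\big\rangle\,ds+\frac\alpha J\langle g_j,u_j-z\rangle+\frac{2D^2}{\lambda J^2}.\tag{9}$$

**The learner.** The epoch splits into $T$ rounds, and $v=v_t$ is constant during round $t$. Let $h_t$ be the average of the gradients in (8) over the steps of round $t$ and over $s$. Let $\bar g_t$ be the average of $g_j$ over that round, and write $\bar h$ and $\bar g$ for the averages over the epoch.

Conditionally on the past, the loss vector $\ell_t$ has mean $h_t-\bar g_t$ and variance at most $(7G)^2$. Its second moment is at most $(8G)^2$, because $\|g_j\|\le G$.

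With step size $\beta=D/(8G\sqrt T)$, projected online gradient descent satisfies

$$\sum_t\langle\ell_t,v_t\rangle\le-D\Big\|\sum_t\ell_t\Big\|+\frac{D^2}{2\beta}+\frac\beta2\sum_t\|\ell_t\|^2 .$$

The centered losses are martingale differences, so their average has expected norm at most $7G/\sqrt T$. The first terms of (9) thus sum, in expectation, to

$$\frac1T\,\mathbb E\sum_t\langle h_t-\bar g_t,v_t\rangle\le-D\,\mathbb E\|\bar h-\bar g\|+\frac{15DG}{\sqrt T}.\tag{10}$$

**The Frank–Wolfe steps.** Projection onto a ball is nonexpansive, so $x-y$ moves by at most $2D/J$ per step. Hence $g_j$ differs by at most $2D/(\lambda N)$ from the vector for which $u_j$ was computed. It follows that

$$\langle g_j,z-u_j\rangle\ge\Gamma(g_j)-\frac{4BD}{\lambda N}.$$

By convexity of $\Gamma$ and $J\ge N$, the remaining terms of (9) sum to at most

$$-\alpha\Gamma(\bar g)+\frac{6D^2}{\lambda N}.\tag{11}$$

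**Summation.** By (8), $\bar h\in\partial_\delta F(z)$. Therefore

$$\operatorname{gap}_\delta(z)\le\Gamma(\bar h)\le\Gamma(\bar g)+B\|\bar h-\bar g\|.$$

Let $\Phi_k$ be the potential at the start of epoch $k$. Adding (10) and (11) and dividing by $\alpha=D/B$ gives

$$\mathbb E[\operatorname{gap}_\delta(z_k)]\le\frac{\mathbb E[\Phi_k-\Phi_{k+1}]}\alpha+\frac{15GB}{\sqrt T}+\frac{6GB\delta}{\rho N}.$$

We have $\Phi_1\le F(x_0)+G\mu$ and $\Phi_{K+1}\ge\min_\Omega F-G(R+\mu)$. Averaging over the epochs yields

$$\mathbb E[\operatorname{gap}_\delta(\hat x)]\le\frac{4B(\Delta+G\rho)}{\delta K}+\frac{15GB}{\sqrt T}+\frac{6GB\delta}{\rho N}\le\epsilon .$$

The algorithm makes at most $KN$ LMO calls and $2dKT$ FQO calls. When $\Delta\ge\delta\epsilon/B+G\rho$, we have $K=\mathcal O(\Delta B/(\delta\epsilon))$, which gives the stated bounds. ∎
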